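\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bT}{\boldsymbol{\mathcal{T}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rS}{\mathrm{rank}_S}
\newcommand{\rT}{\mathrm{rank}_{\mathrm{TT}}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large Computational Guarantees for Recovering Low-Rank Tensors from Symmetric Rank-One Measurements: The Role of the Mean}
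\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of fixed order $\ell$, dimension $d$ and symmetric rank $r$ is determined by $O(rd)$ measurements $\ip{\bT^*}{\bX^{\otimes\ell}}$ whenever $\bX$ has i.i.d.\ log-concave entries. We ask how many measurements an efficient algorithm needs, and find that the answer depends on the mean of $\bX$. Suppose the entries have a known log-concave law of variance one, and let $\Lambda=1+\|\E\bX\|_2$. We give a polynomial-time algorithm which, with high probability, recovers all such tensors to any accuracy from one set of $O(d\,(r\Lambda^{4\ell})^{70})$ measurements. For centered entries the bound is linear in $d$, and its exponents do not depend on $\ell$. No incoherence, positivity or condition number is assumed. Conversely, if $\ell\ge7$ and $\Lambda\ge d^\beta$ with $0<\beta\le1/2$, then statistical query algorithms need tolerance below $d^{-\beta\ell/100}$ or $\exp(d^{\Omega(1)})$ queries. This holds for every log-concave shape, with noiseless labels, and at rank $d^\gamma$ for any fixed $\gamma>0$. The algorithm combines Euler's identity for the squared residual with tensor train compression. The lower bound uses polynomials of degree $5m+2$ for which any prescribed number of powers have no Hermite components of degrees $1,\dots,m$.

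\emph{Keywords:} Symmetric tensors, tensor recovery, log-concave distributions, tensor trains, statistical queries, polynomial networks.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
A low-rank tensor has few parameters, so few linear measurements identify it. Finding it efficiently is another matter. For order-$\ell$ tensors in dimension $d$, measured through i.i.d.\ Gaussian ensembles or through random entries, known polynomial-time methods use about $d^{\ell/2}$ measurements, and there is evidence that this is unavoidable~\cite{BM16,LZ24}.

This paper determines when a barrier of the form $d^{\Omega(\ell)}$ arises for the model
\begin{equation}\label{eq:model}
Y_i=\ip{\bT^*}{\bX_i^{\otimes\ell}}+e_i,\qquad i=1,\dots,N.
\end{equation}
Here $\bT^*$ is an unknown symmetric tensor of order $\ell\ge2$, the vectors $\bX_i\in\R^d$ are i.i.d., and the errors $e_i$ vanish in the noiseless case.

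\paragraph{Distributional Assumption} We take $\bX_i\sim\D^{\otimes d}$ for a log-concave density $\D$ on $\R$. Rescaling $\D$ only rescales the labels, so we let its variance be one. Thus $\D$ is the shift by some $\mu\in\R$ of a log-concave law $\D^\circ$ with mean zero and variance one. The shape $\D^\circ$ and the order $\ell$ are fixed, while $\mu$ may depend on $d$. We set
\[
\Lambda:=1+\|\E\bX\|_2=1+|\mu|\sqrt d .
\]
All algorithms are allowed to know $\D$.

\paragraph{Low Symmetric Rank Tensors} The symmetric rank $\rS(\bT^*)$ is the least number of terms in a decomposition $\bT^*=\sum_j\lambda_jv_j^{\otimes\ell}$. Our algorithm needs only a weaker property. The \emph{flattening at cut $k$} of an order-$j$ tensor $G$, for $0\le k\le j$, is the $d^k\times d^{j-k}$ matrix whose rows are indexed by the first $k$ modes. The \emph{train rank} $\rT(G)$ is the largest rank of these matrices. Clearly $\rT(\bT^*)\le\rS(\bT^*)$.

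\paragraph{Motivation} K{\i}z{\i}lda\u{g}~\cite{Kiz25} showed that rank minimization recovers every $\bT^*$ of symmetric rank at most $r$ from $O(rd)$ noiseless measurements, for every log-concave $\D$. That program is intractable, and he asked about the sample complexity of efficient methods and about noisy labels. His guarantee does not distinguish between designs. We show that efficient recovery does. For the uniform law on $[-1,1]$, a polynomial-time algorithm succeeds with $O(d\,r^{70})$ measurements at every order. For the uniform law on $[0,1]$, statistical query algorithms face a $d^{\Omega(\ell)}$ barrier.

\subsection{Connections to Learning Two-Layer Polynomial Networks}
The network $f^*(x)=\sum_{j\le r}a_j\ip{W_j}{x}^\ell$ equals $\ip{\bT^*}{x^{\otimes\ell}}$ for $\bT^*=\sum_ja_jW_j^{\otimes\ell}$. So \eqref{eq:model} is also the problem of learning a width-$r$ network with activation $t^\ell$ from random examples. We allow output weights of both signs, nearly parallel neurons that almost cancel, and widths larger than $d$. Recentering the inputs does not remove the effect of $\mu$, because it turns the mean into biases $\mu\ip{W_j}{\one}$ and destroys homogeneity.

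\paragraph{Notation} For vectors and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The nuclear norm of a matrix is $\|\cdot\|_*$, and for a function $f$ we put $\|f\|_p=(\E|f(\bX)|^p)^{1/p}$. The pairing $\ip\cdot\cdot$ is bilinear, also for complex arguments. We write $\mathbf e_i$ for the standard basis vectors, $\one$ for their sum, $\Sym$ for the average over all permutations of the modes, and $\sigma_k$ for the swap of modes $k$ and $k+1$. A tensor $G$ is \emph{$\delta$-symmetric} if $\|G-\sigma_kG\|\le\delta$ for all $k$. Unless stated otherwise, $C,c>0$ depend only on $\ell$ and $\D^\circ$ and may change from line to line, and exponents written $O(1)$ are absolute. A $\delta$-symmetric tensor of order at most $2\ell$ is within $C\delta$ of each of its permutations. Running times count operations on real numbers, with singular value decompositions at polynomial cost.

\section{Main Results}
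Let $C_0$ be a sufficiently large constant depending on $\ell$ and $\D^\circ$, and put
\begin{equation}\label{eq:rho}
\rho:=\lceil C_0\,r\,\Lambda^{4\ell}\rceil .
\end{equation}
Our algorithm begins with a random preprocessing of the $\bX_i$, which does not use the labels. It then receives the labels, the rank bound $r$, a norm bound $M$ and a target accuracy $\epsilon\in(0,M)$.

\begin{theorem}\label{thm:main}
Let $N\ge d\rho^{70}$. With probability at least $1-e^{-d}$ over the $\bX_i$ and the preprocessing, the following holds simultaneously for all $M,\epsilon$, all symmetric $\bT^*$ with $\rT(\bT^*)\le r$ and $\|\bT^*\|\le M$, and all errors satisfying
\begin{equation}\label{eq:noise}
\frac1N\sum_{i\le N}\min\{|e_i|/\epsilon,1\}\le\rho^{-25}.
\end{equation}
A tensor $\widehat\bT$ with $\rT(\widehat\bT)\le r$ and $\|\widehat\bT-\bT^*\|\le\epsilon$ can be computed, in tensor train form,
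\begin{itemize}
\item[(a)] deterministically, in time $C N^{O(1)}d^{O(\ell)}\log(2M/\epsilon)$;
\item[(b)] with probability $0.99$ over further coin flips, in time $C\,(NM/\epsilon)^{O(1)}$.
\end{itemize}
\end{theorem}
Section~\ref{sec:road} lays out the proof.

If $\D$ is centered, or more generally $|\mu|=O(d^{-1/2})$, then $N=O(d\,r^{70})$ measurements suffice. The order enters only through the constant factor, and in part (b) the same is true of the running time. As in~\cite{Kiz25}, one draw of the measurements serves all tensors. Since $N$ does not depend on $\epsilon$, part (a) converges linearly to $\bT^*$ on a fixed noiseless sample. Condition~\eqref{eq:noise} permits small adversarial errors in all labels, together with arbitrary errors in a small fraction of them. We have not optimized the exponents.

\paragraph{Implications for Neural Networks} For centered inputs, polynomial networks can be learned with exponents that do not depend on the degree of the activation.

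\begin{theorem}\label{thm:NN}
Let $\mu=0$ and $N\ge Cdr^{70}$. With probability at least $1-e^{-d}$, the following holds for every $\epsilon\in(0,1)$ and every network $f^*(x)=\sum_{j\le r}a_j\ip{W_j}{x}^\ell$ with $\|f^*\|_2\le1$. Given the pairs $(\bX_i,f^*(\bX_i))$, an algorithm running in time $C(N/\epsilon)^{O(1)}$ returns, with probability $0.99$, a description of a polynomial $\widehat f$ with $\|\widehat f-f^*\|_2\le\epsilon$.
\end{theorem}
The hypothesis $\widehat f$ need not be a network of width $r$.

\subsection{Computational Lower Bounds}
We next show that the factor $\Lambda^{O(\ell)}$ cannot be removed in the statistical query (SQ) model~\cite{Kea98}. An SQ algorithm adaptively chooses measurable functions $\phi:\R^d\times\R\to[-1,1]$. For each one it receives $\E\,\phi(\bX,\ip{\bT^*}{\bX^{\otimes\ell}})$ up to an error $\tau$, the \emph{tolerance}. Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples.

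The hard tensors are built from the following polynomials. The point is that their degree does not depend on $J$.

\begin{proposition}\label{prop:flat}
For all integers $m,J\ge1$ there are an integer $k_0$ and a nonconstant polynomial $Q:\R^{k_0}\to\R$ of degree at most $5m+2$, with $Q(0)=0$, such that for $Z\sim\mathcal N(0,I_{k_0})$,
\[
\Cov\bigl(Q(Z)^j,b(Z)\bigr)=0\qquad\text{for all $1\le j\le J$ and all polynomials $b$ of degree at most $m$.}
\]
\end{proposition}
The construction is given in Section~\ref{sec:flat}.

\begin{theorem}\label{thm:SQ}
Fix $\D^\circ$, $\ell\ge7$, $\beta\in(0,1/2]$ and $\gamma>0$. There is $c>0$, depending on these, such that the following holds for all large $d$ and every $\mu$ with $\Lambda\ge d^\beta$. There are a distribution on tensors with $\rS(\bT^*)\le d^\gamma$ and an oracle of tolerance $d^{-\beta\ell/100}$ for which every SQ algorithm making at most $\exp(d^c)$ queries satisfies
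\[
\mathbb P\bigl[\|\widehat\bT-\bT^*\|\le\tfrac12\|\bT^*\|\bigr]=o(1).
\]
\end{theorem}
The proof is in Section~\ref{sec:SQ}.

Our algorithm can also be run with statistical queries (Remark~\ref{rem:SQ}), so the two theorems give a dichotomy within one model. Fix a log-concave $\D$ and let $r=d^\gamma$ with $\gamma$ small.
\begin{itemize}
\item If $\D$ has mean zero, then $O(d^{1+70\gamma})$ samples, or tolerance $d^{-1-O(\gamma)}$, suffice in polynomial time for every $\ell$.
\item If $\D$ has nonzero mean and $\ell\ge7$, then polynomially many queries require tolerance below $d^{-\ell/300}$ (take $\beta=1/3$). Yet $O(d^{1+\gamma})$ samples still identify $\bT^*$~\cite{Kiz25}.
\end{itemize}
Between these cases, when $\Lambda=d^\beta$, the exponents in both theorems grow in proportion to $\beta\ell$. The transition therefore starts at $|\mu|=d^{-1/2+o(1)}$.

\subsection{Comparison with the Prior Work on Low-Rank Tensor Recovery}
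Identifiability in model~\eqref{eq:model} is treated in~\cite{Kiz25,GGU25}, without efficient algorithms. Hao, Zhang and Cheng~\cite{HZC20} give an algorithm for $\ell=3$, Gaussian inputs, and sparse, incoherent components. If the learner may choose the points $\bX_i$, sums of powers can be learned through their partial derivatives~\cite{BBB00,KS06}. Here the points are random.

The closest algorithmic result is due to Chen and Meka~\cite{CM20}. They learn a polynomial of $r$ linear forms, homogeneous or not, from a number of Gaussian samples nearly linear in $d$. They assume a non-degeneracy condition, and their dependence on $r$ is not explicit, since it comes from a compactness argument. Later work on Gaussian multi-index models~\cite{DLB25,DIKR25} is also aimed at a small number of relevant directions. These methods find the relevant subspace and fit a function on it. Fitting a general form of degree $\ell$ on that subspace already takes about $\min\{r,d\}^{\ell}$ samples. Theorem~\ref{thm:main} avoids this step, needs no non-degeneracy, and covers non-Gaussian designs.

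\subsection{Comparison with Learning Guarantees for Neural Networks}
Diakonikolas and Kane~\cite{DK25}, building on~\cite{LL22}, estimate moment tensors $\sum_ja_jW_j^{\otimes\ell}$ implicitly, raising the order step by step; see also~\cite{CQW26}. They require $a_j\ge0$, which prevents cancellation. We borrow the step-by-step scheme, and replace positivity by Euler's identity for the squared residual. Squared labels were used earlier to learn sparse polynomials~\cite{APVZ14}. Our compression step is a variant of alternating optimization for tensor trains~\cite{Ose11,HRS12}.

The closest lower bound is due to Oko, Song, Suzuki and Wu~\cite{OSSW24}. They consider sums of many non-homogeneous ridge polynomials, with Gaussian inputs and noisy labels, and show that the SQ exponent is unbounded as the degree grows. The idea of summing polynomials whose powers have no low-degree components is theirs. Our multivariate construction makes the exponent linear in the degree. In addition, Theorem~\ref{thm:SQ} applies to pure powers, exact labels and every log-concave shape.

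\paragraph{Future Directions} We do not determine the best exponent of $r$ for centered designs, and in particular whether $O(rd)$ measurements can suffice in polynomial time. It is also open whether the independence of the entries can be dropped, and whether Theorem~\ref{thm:SQ} extends beyond statistical queries.

\section{The Road for Proving Theorems~\ref{thm:main} and~\ref{thm:NN}}\label{sec:road}
In Sections~\ref{sec:road}--\ref{sec:prob} we use the parameters
\[
R=\rho^2,\qquad w=\rho^{11},\qquad\delta=\rho^{-7},\qquad\eta=\rho^{-19}.
\]
The constants $C,c$ in these sections do not depend on $C_0$, which is chosen last.

\paragraph{Coefficients} For a polynomial $f$, its $j$-th \emph{coefficient} is the symmetric tensor $f_j:=\E\nabla^jf(\bX)$. For a tensor $G$ of order at least $m$, define the contractions
\[
\Tr_1G=G(\cdot,\mu\one),\qquad
\Tr_mG=\sum_{i\le d}G(\mathbf e_i,\cdot,\underbrace{\mathbf e_i,\dots,\mathbf e_i}_{m-1})\quad(m\ge2),
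\]
where the dot stands for all remaining modes. Let $b_1=1$ and $b_m=\kappa_m/(m-1)!$ for $m\ge2$, where $\kappa_m$ is the $m$-th cumulant of $\D^\circ$. The next lemma is proved in Section~\ref{sec:appell}.

\begin{lemma}\label{lem:coef}
The map $f\mapsto(f_0,\dots,f_{2\ell})$ is a bijection from polynomials of degree at most $2\ell$ to sequences of symmetric tensors. For such $f$ and every $p\ge2$,
\begin{gather}
c\max_j\|f_j\|\le\|f\|_2\le\|f\|_p\le C_p\max_j\|f_j\|,\label{eq:norms}\\
(x\cdot\nabla f)_j=jf_j+\sum_{m\ge1}b_m\Tr_mf_{j+m}.\label{eq:euler}
\end{gather}
\end{lemma}

\paragraph{Hypotheses} Our iterates have low train rank but are not exactly symmetric, and symmetrizing them could raise the rank to $r^{\Omega(\ell)}$. We therefore attach a polynomial to an arbitrary order-$\ell$ tensor $H$ as follows. Put
\begin{equation}\label{eq:lift}
H^{[\ell]}=\ell!\,H,\qquad H^{[j]}=\frac1{\ell-j}\sum_{m=1}^{\ell-j}b_m\Tr_mH^{[j+m]}\quad(0\le j<\ell),
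\end{equation}
and let $h_H$ be the polynomial of degree at most $\ell$ with coefficients $\Sym H^{[j]}$. The map $H\mapsto h_H$ is linear. If $H$ is symmetric, then $h_H(x)=\ip H{x^{\otimes\ell}}$. Indeed, this form satisfies $x\cdot\nabla f=\ell f$, so by~\eqref{eq:euler} its coefficients obey~\eqref{eq:lift}. Lemma~\ref{lem:lift} below, together with~\eqref{eq:norms}, gives
\begin{equation}\label{eq:qnorm}
\|h_E\|_p\le C_p\sqrt\rho\,\|E\|\qquad\text{whenever }\rT(E)\le2r .
\end{equation}

\begin{definition}\label{def:query}
A \emph{state} is a pair $(H,\Delta)$ with $\rT(H)\le r$ and $\|\bT^*-H\|\le2\Delta$. For a state, put
\[
E=(\bT^*-H)/\Delta,\qquad q=h_E,\qquad F=q^2 .
\]
A \emph{query} specifies a real tensor $G$ with $\rT(G)\le w$ and $\|G\|\le1$. It asks for $\ip{\bT^*}G/\Delta$ or $\ip{F_j}G$ to within $\eta$, or for a symmetric matrix within $\eta$ of $F_{j+2}(G,\cdot,\cdot)$ in operator norm.
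\end{definition}

The theorems follow from two propositions. The first is deterministic.

\begin{proposition}\label{prop:round}
Let $\bT^*$ be symmetric, $\rT(\bT^*)\le r$, $\rT(H)\le r$ and $\|\bT^*-H\|\le\Delta$. With $C(d\rho)^{O(1)}$ operations and queries, all at states with this $\Delta$, one can compute $H'$ such that
\[
\rT(H')\le r\qquad\text{and}\qquad\|\bT^*-H'\|\le(1-\rho^{-4})\Delta .
\]
\end{proposition}

Here is the idea. If $E$ is large, then so is the scalar $F_0=\E q^2$. Since $F$ is nearly homogeneous, \eqref{eq:euler} converts a tensor correlated with $F_j$ into one correlated with some $F_{j+m}$. Repeating this, we reach $F_{2\ell}$, which is a multiple of $\Sym(E\otimes E)$ and reveals a direction of descent. We must not lose a power of $r$ at each of these steps. For $m\ge2$, the nontrivial flattenings of $\sum_i\mathbf e_i^{\otimes m}$ have operator norm one. We therefore measure the test tensor in operator norm and keep its rank at most $R$, and we pay for the rank only once, at the end. The term $m=1$ is the exception: it costs a factor $\Lambda$ each time it is used.

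The second proposition answers all queries from a single sample.

\begin{proposition}\label{prop:est}
Let $N\ge d\rho^{70}$. With probability at least $1-\frac12e^{-d}$, the following holds for all $E$ of order $\ell$ with $\rT(E)\le2r$ and $\|E\|\le2$, and all $G$ as in Definition~\ref{def:query}. Let $q=h_E$ and $F=q^2$. From any numbers $y_i$ with
\begin{equation}\label{eq:resid}
\frac1N\sum_{i\le N}\min\{|y_i-q(\bX_i)|,1\}\le\rho^{-24},
\end{equation}
one can compute $\ip{q_\ell}G$, $\ip{F_j}G$ and $F_{j+2}(G,\cdot,\cdot)$ to within $\eta/2$, the last in operator norm, in time $CN^{O(1)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start from $H=0$ and $\Delta=M$. While $\Delta>\epsilon$, apply Proposition~\ref{prop:round} and multiply $\Delta$ by $1-\rho^{-4}$. There are at most $\lceil\rho^4\log(M/\epsilon)\rceil$ rounds. At a state $(H,\Delta)$, the numbers
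\[
y_i=\bigl(Y_i-h_H(\bX_i)\bigr)/\Delta=q(\bX_i)+e_i/\Delta
\]
satisfy~\eqref{eq:resid}, by~\eqref{eq:noise} and $\Delta>\epsilon$. Moreover $q_\ell=\ell!\Sym E$, so
\begin{equation}\label{eq:Tquery}
\ip{\bT^*}G/\Delta=\ip{q_\ell}G/\ell!+\ip{\Sym H}G/\Delta .
\end{equation}
Hence Proposition~\ref{prop:est} answers every query. The quantities $h_H(\bX_i)$ and $\ip{\Sym H}G$ can be computed exactly in time $CN^{O(1)}d^{O(\ell)}$ by writing out the tensors and using~\eqref{eq:appell} below.
\end{proof}

Part (b) replaces these last two computations by sampling, and is proved in Section~\ref{sec:MC}.

\begin{proof}[Proof of Theorem~\ref{thm:NN}]
Since $f^*_\ell=\ell!\,\bT^*$, \eqref{eq:norms} gives $\|\bT^*\|\le C$. Apply Theorem~\ref{thm:main}(b) with accuracy $\epsilon/\rho$ and output $\widehat f=h_{\widehat\bT}$. By~\eqref{eq:qnorm}, $\|\widehat f-f^*\|_2\le C\epsilon/\sqrt\rho\le\epsilon$.
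\end{proof}

\section{Proof of Proposition~\ref{prop:round}}
\subsection{Tensor Trains}
A tensor $G$ of order $j$ has train rank at most $s$ if and only if $G_{i_1,\dots,i_j}=A_1(i_1)\cdots A_j(i_j)$ for matrices $A_k(i)$ of size at most $s\times s$, called \emph{cores}. In this format, sums, inner products, adjacent swaps, and orthonormal bases for the column and row spaces at a cut can all be computed in polynomial time~\cite{Ose11}. We use two elementary facts.
\begin{itemize}
\item[(T1)] Let $\mathcal V$ and $\mathcal W$ be the column and row spaces of $G$ at cut $k$. At every cut, the rank of any tensor in $\mathcal V\otimes\mathcal W$ is at most that of $G$. Indeed, the elements of $\mathcal V$ are contractions of $G$ in its last $j-k$ modes, so their column spaces at earlier cuts lie in those of $G$. The same argument applies to $\mathcal W$ and later cuts.
\item[(T2)] The fibers of $G$ in mode $k$ lie in the span of the at most $s^2$ vectors $(A_k(i)_{ab})_{i\le d}$. Hence $G\in U^{\otimes j}$ for a subspace $U$ of dimension at most $js^2$. Also $\rT(\sigma_kG)\le s^3$, since the swap changes only the rank at cut $k$, and this is at most the rank at cut $k-1$ times $s^2$.
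\end{itemize}
The next lemma restores low rank and approximate symmetry at almost no cost.

\begin{lemma}\label{lem:polish}
Let $s\le R$ and $\delta'\ge\delta$. Let $\Theta$ be a symmetric tensor of order at most $2\ell$, each of whose flattenings is within $\delta'/\rho$ of a matrix of rank at most $s$. Suppose we can obtain $\ip\Theta G$ to within $\eta$ whenever $\rT(G)\le w$ and $\|G\|\le1$. Given $G_0$ with $\rT(G_0)\le w$ and $\|\Theta-G_0\|\le C$, we can compute in $C(d\rho)^{O(1)}$ steps a $\delta'$-symmetric tensor $G$ with
\[
\rT(G)\le s\qquad\text{and}\qquad\|\Theta-G\|^2\le\|\Theta-G_0\|^2+\delta'^2/8 .
\]
\end{lemma}
\begin{proof}
Let $\rT(G)\le w$, and let $\{V_a\}$ and $\{W_b\}$ be orthonormal bases of its column and row spaces at some cut. The matrix $B_{ab}=\ip\Theta{V_a\otimes W_b}$ is a compression of a flattening of $\Theta$, so it is within $\delta'/\rho$ of rank $s$. By (T1) we can estimate each entry, which gives $\widehat B$ with $\|\widehat B-B\|\le w\eta=\delta/\rho$. The best approximation $\widetilde B$ of $\widehat B$ with rank at most $s$ then satisfies $\|\widetilde B-B\|\le3\delta'/\rho$. Replace $G$ by $G'=\sum_{a,b}\widetilde B_{ab}V_a\otimes W_b$. Both $G$ and $G'$ lie in $\mathcal V\otimes\mathcal W$, and $B$ represents the projection of $\Theta$ onto that space. Hence
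\[
\|\Theta-G'\|^2\le\|\Theta-G\|^2+9\delta'^2/\rho^2 .
\]
By (T1), no rank increases. Doing this once at every cut is a \emph{sweep}. A sweep brings the train rank down to at most $s$, and adds at most $18\ell\delta'^2/\rho^2\le\delta'^2/8$ to the squared error.

Sweep $G_0$. Then, as long as $\|G-\sigma_kG\|>\delta'$ for some $k$, replace $G$ by $(G+\sigma_kG)/2$ and sweep again. By (T2), the average has train rank at most $R+R^3\le w$. Since $\sigma_k\Theta=\Theta$, averaging lowers the squared error by $\|G-\sigma_kG\|^2/4>\delta'^2/4$. Each iteration thus gains at least $\delta'^2/8$, and there are at most $1+C/\delta'^2$ of them.
\end{proof}

\subsection{Structure of the Squared Residual}
The contractions in~\eqref{eq:lift} are nested. For this reason the rank enters the next bound only once, however many contractions are made.

\begin{lemma}\label{lem:lift}
Let $E$ have order $\ell$ and $\rT(E)\le2r$. For every linear operator $\Psi$ on tensors of order $j\le\ell$,
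\[
\|\Psi E^{[j]}\|\le C\sqrt\rho\max_{0\le t\le\ell-j}\|\Psi_tE\|,
\]
where $\Psi_t$ applies $\Psi$ to modes $t+1,\dots,t+j$.
\end{lemma}
\begin{proof}
The tensor $E^{[j]}$ is a combination, with coefficients bounded by $C$, of at most $C$ terms $\Gamma=\Tr_{m_n}\cdots\Tr_{m_1}E$. Let $t$ be the number of $m_i$ that are at least $2$. For a unit tensor $G$ of order $j$,
\[
\ip{\Psi\Gamma}G=\Bigl\langle\Psi_tE,\ \sum_{i\in[d]^t}\mathbf e_{i_1}\otimes\cdots\otimes\mathbf e_{i_t}\otimes G\otimes v_i\Bigr\rangle .
\]
Here $v_i$ is a tensor product, in a fixed pattern, of copies of $\mu\one$ and of the vectors $\mathbf e_{i_1},\dots,\mathbf e_{i_t}$, each of which appears at least once. So the $v_i$ are orthogonal and have norm at most $\Lambda^\ell$. At cut $t$, the second argument therefore has operator norm at most $\Lambda^\ell$. The operator $\Psi_t$ acts only to the right of that cut, so $\Psi_tE$ has rank at most $2r$ there, and nuclear norm at most $\sqrt{2r}\|\Psi_tE\|$. Finally, $\Lambda^\ell\sqrt r\le\sqrt\rho$.
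\end{proof}

\begin{lemma}\label{lem:structure}
Let $E$ be $\delta$-symmetric of order $\ell$, with $\rT(E)\le2r$. Put $q=h_E$ and $F=q^2$. For all $j\le2\ell$:
\begin{itemize}
\item[(a)] $\|F_j\|\le CF_0$, and $F_j\in U^{\otimes j}$ for a subspace $U$ of dimension at most $R$.
\item[(b)] Every flattening of $F_j$ is within $C\rho^{1/2}\delta\|q\|_2$ of a matrix of rank at most $R$.
\item[(c)] $\bigl\|(2\ell-j)F_j-\sum_{m\ge1}b_m\Tr_mF_{j+m}\bigr\|\le C\rho^{3/2}\delta\|q\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:norms}, $\|F_j\|\le C\|q\|_4^2\le C\|q\|_2^2=CF_0$. Take the subspace $U$ given by (T2) for $E$, so that $\dim U\le4\ell r^2\le R$. Each $E^{[i]}$, and hence each $q_i$, lies in $U^{\otimes i}$. For $u\perp U$, all coefficients of $\partial_uq$ vanish. Thus $\partial_uq=0$ and $\partial_uF=0$.

(b) Lemma~\ref{lem:lift} with $\Psi=I-\Sym$ gives
\begin{equation}\label{eq:asym}
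\|q_i-E^{[i]}\|\le C\sqrt\rho\,\delta .
\end{equation}
Let $\Pi_a$ be the orthogonal projection onto the column space of $E$ at cut $a$, acting on the first $a$ modes. Its rank is at most $2r$. For $\Psi=I-\Pi_a$, the operator $\Psi_t$ annihilates a permutation of $E$, so $\|\Psi_tE\|\le C\delta$. By Lemma~\ref{lem:lift} and~\eqref{eq:asym}, $\|(I-\Pi_a)q_i\|\le C\sqrt\rho\,\delta$ for all $a\le i\le\ell$. Applying $\|f\|_2^2\le C\sum_i\|f_i\|^2$ to each entry, we obtain for $a\le s\le\ell$ that
\begin{equation}\label{eq:proj}
\E\|(I-\Pi_a)\nabla^sq(\bX)\|^2\le C\rho\delta^2,\qquad\E\|\nabla^sq(\bX)\|^2\le C\|q\|_2^2 .
\end{equation}
By the Leibniz rule, $F_j=\sum_{S\subseteq[j]}\E[\nabla^{|S|}q\otimes\nabla^{j-|S|}q]$, where the first factor occupies the modes in $S$. Fix a cut $k$. In each nonzero term, apply $\Pi_a$ to the first factor and $\Pi_{k-a}$ to the second, where $a=|S\cap[k]|$. By~\eqref{eq:proj} and Cauchy--Schwarz, the term changes by at most $C\sqrt\rho\,\delta\|q\|_2$. Its columns now lie in a fixed space of dimension at most $4r^2$. The sum of the modified terms has rank at most $4^{\ell+1}r^2\le R$.

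(c) Let $g=\ell q-x\cdot\nabla q$. By~\eqref{eq:euler}, $g_i=(\ell-i)q_i-\sum_mb_m\Tr_mq_{i+m}$. By~\eqref{eq:lift}, this expression vanishes if each $q_n$ is replaced by $E^{[n]}$. On tensor powers of $U$, the map $\Tr_1$ has norm at most $\Lambda\le\rho$. For $m\ge2$, the map $\Tr_m$ has norm at most $\sqrt{\dim U}\le\rho$, by pairing nuclear and operator norms at cut $1$. So \eqref{eq:asym} and~\eqref{eq:norms} give $\|g\|_4\le C\rho^{3/2}\delta$. The tensor in (c) is the $j$-th coefficient of $2\ell F-x\cdot\nabla F=2qg$, and $\|qg\|_2\le C\|q\|_2\|g\|_4$.
\end{proof}

\subsection{Reaching the Top Coefficient}
\begin{lemma}\label{lem:climb}
At a state where $E$ is $\delta$-symmetric, $C(d\rho)^{O(1)}$ operations and queries produce a unit tensor $\bar D$ of order $2\ell$ with $\rT(\bar D)\le w$. If $\|E\|\ge1/2$, then $\ip{F_{2\ell}}{\bar D}\ge\rho^{-3/2}$.
\end{lemma}
\begin{proof}
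Call $D$ a \emph{test} if $\rT(D)\le w$ and, at some cut, $D=\sum_aV_a\otimes W_a$ for orthonormal families $\{V_a\}$ and $\{W_a\}$ of size between $1$ and $R$. Then $1\le\|D\|\le\rho$. We start with the scalar $D=1$ and build tests of increasing order. The procedure is defined at every state, and we analyze it when $\|E\|\ge1/2$.

In that case $\|q\|_2\ge c\|\Sym E\|\ge c$. Hence $F_0\ge c$ and $\|q\|_2\le CF_0$. Put $b_*=\sum_{m\le2\ell}|b_m|\ge1$ and $\alpha_j=(4b_*\Lambda)^{-j}F_0$. We maintain the invariant
\begin{equation}\label{eq:inv}
\ip{F_j}D\ge\alpha_j,\qquad\text{where $j$ is the order of $D$.}
\end{equation}
Call a quantity \emph{negligible} if it is at most $C\rho^{-1/2}F_0$. By~\eqref{eq:rho},
\begin{equation}\label{eq:alpha}
\alpha_{2\ell}\ge(4b_*)^{-2\ell}\sqrt{C_0}\,\rho^{-1/2}F_0 .
\end{equation}
So for large $C_0$, the negligible errors in one step add up to at most $\alpha_{2\ell}/2$.

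Suppose $D$ has order $j<2\ell$ and satisfies~\eqref{eq:inv}. For $1\le m\le2\ell-j$, let $\Xi_m=F_{j+m}(D,\cdot)$. This is a symmetric tensor in $U^{\otimes m}$ of norm at most $C\rho F_0$. Pairing Lemma~\ref{lem:structure}(c) with $D$ gives
\[
\alpha_j\le\sum_m|b_m|\,|\Tr_m\Xi_m|+C\rho^{5/2}\delta F_0 .
\]
The last term is negligible, so some $m$ satisfies
\begin{equation}\label{eq:goodm}
|\Tr_m\Xi_m|/\Lambda\ge2\alpha_{j+1}.
\end{equation}
We carry out the following two steps for every $m$.

\emph{Step 1: choosing directions.} We find at most $\rho^9$ orthonormal vectors $u_t$ such that, up to a negligible error,
\begin{equation}\label{eq:dirs}
\sum_t|\ip{\Xi_m}{u_t^{\otimes m}}|\ge|\Tr_m\Xi_m|/\Lambda .
\end{equation}
For $m=1$, take the single vector $\one/\sqrt d$.

For $m=2$, estimate $\Xi_2$ to within $\rho\eta$ in operator norm. Take the $\min\{d,R\}$ eigenvectors of the estimate whose eigenvalues are largest in absolute value. Since $\Xi_2$ has rank at most $R$, Weyl's inequality shows that the sum in~\eqref{eq:dirs} is at least $\|\Xi_2\|_*-2R\rho\eta$.

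For $m\ge3$, estimate each $\ip{\Xi_m}{\mathbf e_i^{\otimes m}}=\ip{F_{j+m}}{D\otimes\mathbf e_i^{\otimes m}}$ to within $\rho\eta$. Keep the $\min\{d,\rho^9\}$ vectors $\mathbf e_i$ whose estimates are largest in absolute value. Let $\theta_i$ be the length of the projection of $\mathbf e_i$ onto $U$. Then $\sum_i\theta_i^2\le\rho^2$ and $|\ip{\Xi_m}{\mathbf e_i^{\otimes m}}|\le\theta_i^3\|\Xi_m\|$. At most $\rho^9$ indices have $\theta_i^2>\rho^{-7}$, and the others contribute at most $\rho^{-3/2}\|\Xi_m\|$ in total, which is negligible. Selecting by estimates loses at most a further $2\rho^{10}\eta$.

\emph{Step 2: restoring the rank.} Consider the square matrix
\[
B_{(a,t),(b,t')}=\bigl\langle F_{j+m},\ (V_a\otimes u_t)\otimes(u_{t'}^{\otimes(m-1)}\otimes W_b)\bigr\rangle ,
\]
of size at most $R\rho^9=w$. The two families in parentheses are orthonormal; for $m=1$ this uses that there is only one $u_t$. They span the column and row spaces, at one cut, of $\sum_{a,t}V_a\otimes u_t^{\otimes m}\otimes W_a$. That tensor has the ranks of $D$ at the old cuts and rank at most $w$ at the new ones. By (T1), every tensor in the product of the two spans has train rank at most $w$. In particular, we can obtain $\widehat B$ with $\|\widehat B-B\|\le w\eta$.

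Let $v_m$ be the sum of the $R$ largest singular values of $\widehat B$, or of all of them if there are fewer. Let $D_m$ be the tensor represented by $\sum_nx_ny_n^\top$, where $(x_n,y_n)$ are the corresponding pairs of singular vectors. Then $D_m$ is a test, and
\[
|\ip{F_{j+m}}{D_m}-v_m|\le\rho w\eta .
\]
Since $F_{j+m}$ is symmetric, the left side of~\eqref{eq:dirs} equals $\sum_t|\sum_aB_{(a,t),(a,t)}|$, which is at most $\|B\|_*$. The matrix $B$ is a compression of a flattening of $F_{j+m}$. By Lemma~\ref{lem:structure}(b), its singular values beyond the first $R$ sum to at most $C\sqrt{w\rho}\,\delta F_0=C\rho^{-1}F_0$. Therefore
\[
v_m\ge\|B\|_*-C\rho^{-1}F_0-\rho w\eta .
\]

We now keep the test $D_m$ with the largest $v_m$. By~\eqref{eq:goodm}, \eqref{eq:dirs} and the last two displays, its correlation with $F_{j+m}$ is at least $2\alpha_{j+1}$ minus negligible terms. This is at least $\alpha_{j+1}\ge\alpha_{j+m}$, so \eqref{eq:inv} is preserved. After at most $2\ell$ steps the order is $2\ell$, and we output $\bar D=D/\|D\|$. By~\eqref{eq:alpha} and $F_0\ge c$, we have $\ip{F_{2\ell}}{\bar D}\ge\alpha_{2\ell}/\rho\ge\rho^{-3/2}$.
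\end{proof}

\subsection{Putting Everything Together: Proof of Proposition~\ref{prop:round}}
\begin{proof}
Rescale so that $\Delta=1$. First apply Lemma~\ref{lem:polish} with $\Theta=\bT^*$, $G_0=H$, $s=r$ and $\delta'=\delta$, and rename the result $H$. Now $E=\bT^*-H$ is $\delta$-symmetric, $\rT(E)\le2r$ and $\|E\|^2\le1+\delta^2/8$. All later queries are made at this new state.

Next obtain $\bar D$ from Lemma~\ref{lem:climb}, together with an estimate $\widehat\lambda$ of $\lambda=\ip{F_{2\ell}}{\bar D}$. The degree-$\ell$ part of $q$ is $\ip E{x^{\otimes\ell}}$, so
\[
F_{2\ell}=(2\ell)!\,\Sym(E\otimes E).
\]
By Lemma~\ref{lem:structure}(b) and~\eqref{eq:qnorm}, its flattenings are within $C\rho\delta\le\rho^{-5}$ of rank $R$. Apply Lemma~\ref{lem:polish} with $\Theta=F_{2\ell}$, $G_0=\widehat\lambda\bar D$, $s=R$ and $\delta'=\rho^{-4}$. We obtain a $\rho^{-4}$-symmetric tensor $G$ with $\rT(G)\le R$ and
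\begin{equation}\label{eq:Ggain}
\|F_{2\ell}-G\|^2\le\|F_{2\ell}\|^2-\lambda^2+\eta^2+\rho^{-8}.
\end{equation}
Let $\{V_a\}$ be an orthonormal basis of the column space of $G$ at cut $\ell$, and let $\Pi$ be the projection onto that space.

Suppose $\|E\|\ge1/2$. Then $\lambda^2\ge\rho^{-3}$, and \eqref{eq:Ggain} yields
\[
\|G\|^2+\tfrac12\rho^{-3}\le2\ip{F_{2\ell}}G=2(2\ell)!\,\ip{E\otimes E}{\Sym G}\le C\|G\|\,\|\Pi E\|+C\rho^{-4}.
\]
Hence $C\|G\|\|\Pi E\|\ge\|G\|^2+\frac14\rho^{-3}\ge\rho^{-3/2}\|G\|$. The first of these inequalities forces $G\ne0$, so $\|\Pi E\|^2\ge c\rho^{-3}$.

Whatever the size of $E$, estimate each $\ip E{V_a}$ to within $\eta$, and add the resulting approximation of $\Pi E$ to $H$. By (T1), the sum has train rank at most $r+R$. One more application of Lemma~\ref{lem:polish} to $\Theta=\bT^*$ gives $H'$ with $\rT(H')\le r$ and
\[
\|\bT^*-H'\|^2\le\|E\|^2-\|\Pi E\|^2+R\eta^2+\delta^2/8\le\max\{\tfrac14,\,1-c\rho^{-3}\}+\delta^2\le(1-\rho^{-4})^2 .\qedhere
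\]
\end{proof}

\section{Background on Appell Polynomials}\label{sec:appell}
The coefficients $f_j$ are the coordinates of $f$ in the basis of Appell polynomials of $\D^{\otimes d}$. For the Gaussian law these are the Hermite polynomials, which can be written as moments of a complex random variable. We set up a similar representation for every $\D$, and use it to prove Lemma~\ref{lem:coef}.

\begin{lemma}\label{lem:aux}
Let $X^\circ\sim\D^\circ$. There are complex random variables $\xi$ and $\zeta$, each taking finitely many values, with $\xi$ drawn conditionally on $X^\circ$ and $\zeta$ independent of $X^\circ$, such that
\[
\E[g(X^\circ)\xi^m]=\E g^{(m)}(X^\circ)\qquad\text{and}\qquad\E(X^\circ+\zeta)^m=0
\]
for all $1\le m\le2\ell$ and all polynomials $g$ of degree at most $2\ell$. In particular, $\E\xi^m=0$.
\end{lemma}
\begin{proof}
Given reals $s_1,\dots,s_{2\ell}$ and $b\ge\max\{1,2\sum_m|s_m|\}$, put mass
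\[
\frac1{4\ell+1}\Bigl(1+2\sum_ms_mb^{-m}\cos m\theta\Bigr)
\]
at each point $be^{\mathrm i\theta}$ with $e^{\mathrm i(4\ell+1)\theta}=1$. This is a probability distribution whose $m$-th moment is $s_m$.

The conditions on $\zeta$ form a triangular linear system for its moments, which has a real solution. For $\xi$, note that $\E[g\tilde g\,\ind\{|X^\circ|\le2\}]$ is an inner product on polynomials of degree at most $2\ell$, because $X^\circ$ has a density and $\mathbb P[|X^\circ|\le2]\ge3/4$. So there are bounded functions $s_m$, each a polynomial on $[-2,2]$ and zero elsewhere, with $\E[g(X^\circ)s_m(X^\circ)]=\E g^{(m)}(X^\circ)$. Given $X^\circ=x$, draw $\xi$ with moments $s_m(x)$. The same $b$ works for all $x$.
\end{proof}

Let $\bxi,\bzeta\in\mathbb C^d$ be obtained by applying Lemma~\ref{lem:aux} independently to the coordinates of $\bX-\mu\one$. The preprocessing in Theorem~\ref{thm:main} consists of drawing one vector $\bxi_i$ for each $\bX_i$.

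\begin{lemma}\label{lem:moments}
Let $Z\in\mathbb C^d$ have i.i.d.\ coordinates with all moments finite and $\E Z_1^m=0$ for $1\le m\le2\ell$. For every tensor $G$ of order $j\le2\ell$ and every $p\ge2$, we have $\|\ip G{Z^{\otimes j}}\|_p\le C_p\|G\|$, where $C_p$ depends only on $p$, $\ell$ and the law of $Z_1$.
\end{lemma}
\begin{proof}
We use the inequality $\|A+B\|_p^2\le\|A\|_p^2+(p-1)\|B\|_p^2$, valid for real variables with $\E[B\mid A]=0$~\cite{Rio09}. Suppose that, for $S\subseteq[d]$, $g_S$ is a real function of $(Z_i)_{i\in S}$ that is centered in each of these variables. Then
\[
\Bigl\|\sum_Sg_S\Bigr\|_p^2\le\sum_S(p-1)^{|S|}\|g_S\|_p^2 .
\]
This follows by induction on $d$. Split the sum according to whether $d\in S$ and apply the inequality. For the terms with $d\in S$, use the induction hypothesis conditionally on $Z_d$, followed by Minkowski's inequality in $L^{p/2}$.

Now group the monomials of $\ip G{Z^{\otimes j}}$ by their set $S$ of variables, and take real and imaginary parts. Each group is centered in each of its variables and involves at most $j^j$ entries of $G$, and different groups involve different entries.
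\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
For $G$ of order $j\le2\ell$, define the real polynomial
\[
A_G(x)=\frac1{j!}\,\E_{\bzeta}\ip G{(x-\mu\one+\bzeta)^{\otimes j}} .
\]
Since $\E(\bX-\mu\one+\bzeta)^{\otimes n}=0$ for $1\le n\le2\ell$, its $j$-th coefficient is $\Sym G$ and all its other coefficients vanish. A nonzero polynomial of degree $n$ has a nonzero $n$-th coefficient. This proves the bijection, and shows that
\begin{equation}\label{eq:appell}
f=\sum_jA_{f_j},\qquad h_H=\sum_jA_{H^{[j]}} .
\end{equation}
The upper bound in~\eqref{eq:norms} follows from Jensen's inequality and Lemma~\ref{lem:moments}. Checking on monomials, Lemma~\ref{lem:aux} gives
\begin{equation}\label{eq:score}
f_j=\E[f(\bX)\,\bxi^{\otimes j}].
\end{equation}
Thus $\ip{f_j}G\le\|f\|_2\|\ip G{\bxi^{\otimes j}}\|_2\le C\|f\|_2\|G\|$, which is the lower bound.

For~\eqref{eq:euler}, start from $\nabla^j(x\cdot\nabla f)=j\nabla^jf+\sum_ix_i\partial_i\nabla^jf$. In each coordinate, apply the cumulant identity
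\[
\E[Xg(X)]=\mu\,\E g(X)+\sum_{m\ge2}\frac{\kappa_m}{(m-1)!}\E g^{(m-1)}(X),\qquad X\sim\D .
\]
For polynomials $g$, this identity follows by comparing coefficients of $t$ in $\E[Xe^{tX}]=(\log\E e^{tX})'\,\E e^{tX}$.
\end{proof}

\section{Probability Estimates}\label{sec:prob}
We use the following standard fact. Consider a family of events indexed by $\theta\in\R^v$. Suppose that for each outcome, membership is decided by at most $C$ polynomial inequalities in $\theta$ of degree at most $C$. Then the family has VC dimension at most $Cv$~\cite{War68,GJ95}. By~\cite[Theorem~8.3.23]{Ver18} and the bounded differences inequality, with probability at least $1-e^{-v}/C'$ all empirical frequencies are within $C\sqrt{v/N}$ of their probabilities. Here $C'$ is any prescribed constant. Integrating over levels gives the bound $CK\sqrt{v/N}$ for functions bounded by $K$ whose level sets have this form. We call this the \emph{VC bound}.

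\subsection{Proof of Proposition~\ref{prop:est}}
\begin{proof}
Let $[y]$ denote $y$ clipped to $[-\rho,\rho]$. For complex $z$, let $z^\flat=z\,\ind\{|z|\le\rho\}$. Put $g_i=\ip G{\bxi_i^{\otimes j}}$, where $j$ is the order of $G$; this is computed directly from the cores. Our three estimates are the real parts of
\begin{equation}\label{eq:estimators}
\frac1N\sum_i[y_i]\,g_i^\flat,\qquad\frac1N\sum_i[y_i]^2g_i^\flat,\qquad\frac1N\sum_i[y_i]^2g_i^\flat\,\bxi_i\bxi_i^\top .
\end{equation}
We treat the third. The first two are handled in the same way, without the factor $z_u$ below.

For a real unit vector $u$, let $z_u=\ip u\bxi^2$. By~\eqref{eq:score}, $F_{j+2}(G,u,u)=\E[q^2g\,z_u]$. Write $\E_N$ for the empirical average. We pass from $\E_N[[y]^2g^\flat z_u]$ to this target in four steps, each of which costs at most $C\rho^{-20}$ uniformly in $E$, $G$ and $u$.

First, replace $z_u$ by $z_u^\flat$. The vectors $\operatorname{Re}\bxi$ and $\operatorname{Im}\bxi$ have i.i.d., bounded, centered coordinates. By covariance estimation~\cite[Theorem~4.6.1]{Ver18}, $\E_N|z_u|$ is within $C\sqrt{d/N}$ of its mean for all $u$, except with probability $e^{-d}/C'$. By the VC bound, $\E_N|z_u^\flat|$ is within $C\rho\sqrt{d/N}$ of its mean. Lemma~\ref{lem:moments} gives $\E|z_u-z_u^\flat|\le\rho^{-23}$. Since $|z_u-z_u^\flat|=|z_u|-|z_u^\flat|$, we get $\E_N|z_u-z_u^\flat|\le C\rho^{-23}$. The other factors are bounded by $\rho^3$.

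Second, replace $[y_i]$ by $[q(\bX_i)]$. We have $|[y]^2-[y']^2|\le4\rho^2\min\{|y-y'|,1\}$, so by~\eqref{eq:resid} the cost is at most $4\rho^{-20}$.

Third, replace $\E_N$ by $\E$. For a fixed outcome, the values $q$, $g$ and $z_u$ are polynomials of bounded degree in $u$ and in the cores of $E$ and $G$. These are at most $Cdw^2=Cd\rho^{22}$ parameters. The function $\operatorname{Re}([q]^2g^\flat z_u^\flat)$ is bounded by $\rho^4$. By the VC bound, the cost is at most $C\rho^4\sqrt{d\rho^{22}/N}\le C\rho^{-20}$.

Fourth, remove the clipping and the truncations. By~\eqref{eq:qnorm} and Lemma~\ref{lem:moments} with $p=100$, the probability that one of $|q|,|g|,|z_u|$ exceeds $\rho$ is at most $C\rho^{-50}$. Also $\|q^2gz_u\|_2\le C\rho$. By Cauchy--Schwarz, the cost is at most $C\rho^{-24}$.

The total error is $C\rho^{-20}\le\eta/2$. We used a number of events depending only on $\ell$, so for large $C'$ the failure probability is at most $\frac12e^{-d}$.
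\end{proof}

\begin{remark}\label{rem:SQ}
After averaging over $\bxi$, each entry in~\eqref{eq:estimators} is the empirical mean of a function of $(\bX,Y)$ bounded by $C\rho^3$. For noiseless labels, its population mean differs from the target only through clipping and truncation, which the fourth step controls. So the algorithm can be run with $C(d\rho)^{O(1)}\log(2M/\epsilon)$ statistical queries of tolerance $\rho^{-24}/d$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:MC}
\begin{proof}
Only $h_H(\bX_i)$ and $\ip{\Sym H}G$ remain to be computed quickly. At every state visited, $\|H\|\le3M$ and $\Delta>\epsilon$.

By~\eqref{eq:appell}, $h_H(x)=\E_{\bzeta}Z_H(x,\bzeta)$, where
\[
Z_H(x,\bzeta)=\sum_j\frac1{j!}\ip{H^{[j]}}{(x-\mu\one+\bzeta)^{\otimes j}} .
\]
Each of the terms $\Tr_{m_n}\cdots\Tr_{m_1}H$ in $H^{[j]}$ can be evaluated by multiplying the cores from both ends inward, summing over one index at a time and storing one matrix of size at most $r\times r$. So $Z_H$ is computable in time $C(dr)^{O(1)}$.

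Let $\omega_H(x)=\E_{\bzeta}|Z_H(x,\bzeta)|^2$. By Lemmas~\ref{lem:lift} and~\ref{lem:moments}, $\E\,\omega_H(\bX)\le C\rho\|H\|^2$. Apply Markov's inequality, and the VC bound with the at most $\ell dr^2$ entries of the cores as parameters. With probability at least $1-\frac12e^{-d}$, for every $H$ with $\rT(H)\le r$, all but a $\rho^{-25}$ fraction of the indices $i$ satisfy $\omega_H(\bX_i)\le\rho^{28}\|H\|^2$. For these indices, the average of $n$ independent copies of $\operatorname{Re}Z_H$ approximates $h_H(\bX_i)$ with expected error at most $3M\rho^{14}/\sqrt n$.

For a standard complex Gaussian vector $z$, we have $\ell!\,\ip{\Sym H}G=\E[\ip H{z^{\otimes\ell}}\ip G{\bar z^{\otimes\ell}}]$. By Lemma~\ref{lem:moments}, the variable inside has variance at most $CM^2$.

The algorithm makes at most $C(NM/\epsilon)^{O(1)}$ calls to these two estimators. Take $n=C(NM/\epsilon)^{O(1)}$ large enough. By Markov's inequality and a union bound, with probability $0.99$ the following hold at every call. The average error in $h_H(\bX_i)$ over the good indices is at most $\epsilon\rho^{-25}$, and the error in $\ip{\Sym H}G$ is at most $\epsilon\eta/2$. Then the left side of~\eqref{eq:resid} is at most $3\rho^{-25}\le\rho^{-24}$, and \eqref{eq:Tquery} is evaluated to within $\eta$. The proof of part (a) now applies.
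\end{proof}

\section{Polynomials with Flat Moments: Proof of Proposition~\ref{prop:flat}}\label{sec:flat}
In this section, expectations and norms refer to the standard Gaussian measure on $\R^{J\times L}$. We let $L\to\infty$, and constants do not depend on $L$. By Gaussian hypercontractivity, all $L^p$ norms with $p\ge2$ are comparable on polynomials of bounded degree.

Let $\mathsf h_n$ be the orthonormal Hermite polynomial of degree $n$. Put $P=(P_1,\dots,P_J)$, where
\[
P_s=L^{-1/2}\sum_{i\le L}\mathsf h_{2m+1}(x_{s,i}).
\]
We first show that $P$ is nearly independent of all polynomials of low degree, in the spirit of~\cite{NR14}.

\begin{lemma}\label{lem:indep}
For every fixed polynomial $f$ on $\R^J$ and every polynomial $b$ of degree at most $2m$ with mean zero, $|\E[f(P)b]|\le C_fL^{-1/2}\|b\|_2$.
\end{lemma}
\begin{proof}
Let $n=2m+1$. Since $P_s$ is an eigenfunction of the Ornstein--Uhlenbeck operator, Gaussian integration by parts gives
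\[
\E[P_sf(P)b]=\tfrac1n\E\bigl[\|\nabla P_s\|^2\,\partial_sf(P)\,b\bigr]+\tfrac1n\E\bigl[f(P)\ip{\nabla P_s}{\nabla b}\bigr].
\]
Here $\|\nabla P_s\|^2/n=L^{-1}\sum_i\mathsf h_{2m}(x_{s,i})^2$ is within $CL^{-1/2}$ of $1$ in $L^2$. Next,
\[
\ip{\nabla P_s}{\nabla b}=\sqrt{n/L}\,\sum_i\mathsf h_{2m}(x_{s,i})\,\partial_{s,i}b .
\]
These summands are orthogonal. Indeed, for $i\ne i'$ the product $\mathsf h_{2m}(x_{s,i})\mathsf h_{2m}(x_{s,i'})$ is orthogonal to all polynomials of degree less than $4m$. So the squared $L^2$ norm of the sum is at most $CL^{-1}\sum_i\|\partial_{s,i}b\|_2^2\le CL^{-1}\|b\|_2^2$. Thus $\E[P_sf(P)b]=\E[\partial_sf(P)b]+O(L^{-1/2})\|b\|_2$. The claim follows by induction on the degree of $f$, starting from $\E b=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $\mathcal H$ be the Hilbert space of polynomials of degree at most $m$ with mean zero, and let $\Pi$ be the orthogonal projection onto it. For $a\in\mathcal H^J$, define
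\[
Q_a=\sum_{s=1}^J(s+a_s)P_s^2,\qquad\Phi(a)=\bigl(\Pi\,Q_a^{\,j}\bigr)_{j=1}^J\in\mathcal H^J .
\]
The degree of $Q_a$ is at most $5m+2$. We look for a zero of $\Phi$.

By Lemma~\ref{lem:indep}, $\|\Phi(0)\|\to0$. The $(j,s)$ block of the derivative $D\Phi(0)$ is the operator $v\mapsto\Pi[jQ_0^{j-1}P_s^2v]$ on $\mathcal H$. Apply Lemma~\ref{lem:indep} to $b=vv'-\E[vv']$ for $v,v'\in\mathcal H$. It shows that this block is within $o(1)$, in operator norm, of the scalar $\E[jQ_0^{j-1}P_s^2]$.

The moments of $P$ converge to those of a standard Gaussian vector $(g_s)$. So these scalars converge to the entries of the Jacobian $B$ of the map
\[
\lambda\mapsto\Bigl(\E\bigl(\textstyle\sum_s\lambda_sg_s^2\bigr)^j\Bigr)_{j=1}^J\qquad\text{at }\lambda=(1,\dots,J).
\]
The cumulants of $\sum_s\lambda_sg_s^2$ are $2^{j-1}(j-1)!\sum_s\lambda_s^j$, and their Jacobian is a rescaled Vandermonde matrix. Moments are obtained from cumulants by a unitriangular change of variables. Hence $B$ is invertible.

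By H\"older's inequality and hypercontractivity, $\|D\Phi(a)-D\Phi(0)\|_{\mathrm{op}}\le C\|a\|$ for $\|a\|\le1$. Therefore, for large $L$, the map $a\mapsto a-B^{-1}\Phi(a)$ is a $\frac12$-contraction of a fixed small ball around $0$ into itself. Its fixed point satisfies $\Phi(a)=0$ and $\|a\|\le C\|\Phi(0)\|=o(1)$. Then $\|Q_a-Q_0\|_2=o(1)$, while the variance of $Q_0$ tends to $2\sum_ss^2$. So $Q_a$ is not constant. Fix such an $L$ and take $Q=Q_a-Q_a(0)$, whose first $J$ powers are linear combinations of $1,Q_a,\dots,Q_a^J$.
\end{proof}

\section{Computational Lower Bound: Proof of Theorem~\ref{thm:SQ}}\label{sec:SQ}
Constants in this section may also depend on $\beta$ and $\gamma$. We may assume $\gamma\le\beta/8$. We use two standard facts~\cite{LV07}: linear combinations of independent log-concave variables are log-concave, and a log-concave density on $\R$ with mean zero and variance one is at most $Ce^{-c|x|}$.

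\subsection{The Hard Family}
Let $m=\lfloor(\ell-2)/5\rfloor$, so that $m\ge\ell/11$, and let $J=\lceil(m+1)/\gamma\rceil$. Take $Q$ and $k_0$ from Proposition~\ref{prop:flat}, and set
\[
n=\lfloor d^{\gamma/2}\rfloor,\quad t=\lfloor n^{1/3}\rfloor,\quad k=2\lfloor d^{2/5}\rfloor,\quad u=d^{-\beta/8},\quad\tau=u^m\le d^{-\beta\ell/100}.
\]
Split the coordinates into a set $A$ of size $\lceil d/2\rceil$ and its complement $A^c$. Two independent uniformly random subsets of $A^c$ of size $nk_0k$ share $t$ or more elements with probability at most $((nk_0k)^2/|A^c|)^t\le e^{-3t}$. Hence there is a family $\mathcal S$ of $\lceil e^t\rceil$ such subsets whose pairwise intersections have size less than $t$.

Divide each $S\in\mathcal S$ into $nk_0$ groups of $k$ coordinates. To each group attach the linear form $k^{-1/2}\sum\pm x_i$, with equally many signs of each kind. Arrange these forms into $n$ blocks $z_1,\dots,z_n\in\R^{k_0}$. Under $\D^{\otimes d}$, the forms are i.i.d.\ and log-concave, with mean zero and variance one. Define
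\[
s(x)=\frac1{\mu|A|}\sum_{i\in A}x_i,\qquad g_S(x)=\sum_{a\le n}Q(z_a/s),\qquad p_{S,\theta}(x)=s^\ell\,\bigl(\theta+g_S(x)\bigr).
\]
Since $\deg Q\le\ell$, the function $p_{S,\theta}$ is a homogeneous polynomial of degree $\ell$. Let $\bT_{S,\theta}$ be its symmetric tensor. The polynomial is a sum of $n+1$ forms, each in at most $k_0+1$ linear functions, so $\rS(\bT_{S,\theta})\le Cn\le d^\gamma$.

We draw $S$ uniformly from $\mathcal S$ and $\theta$ uniformly from $[0,\theta_0]$, where $\theta_0=e^{-t/4}$. The continuous parameter is needed because, with exact real labels, statistical queries can search a finite family very quickly~\cite{VW19}.

\begin{lemma}\label{lem:sep}
For large $d$ and any tensor $\widehat\bT$, there is at most one $S$ such that $\|\widehat\bT-\bT_{S,\theta}\|\le\frac12\|\bT_{S,\theta}\|$ for some $\theta\in[0,\theta_0]$.
\end{lemma}
\begin{proof}
Write $s=\ip vx$, where $\|v\|\le1$, and let $\mathcal Z_S$ be the span of the linear forms attached to $S$. Unit vectors in $\mathcal Z_S$ have entries of size at most $k^{-1/2}$. So for $S\ne S'$, unit vectors in $\mathcal Z_S$ and $\mathcal Z_{S'}$ have inner product at most $t/k$. As $Q(0)=0$, we can write $\bT_{S,0}=\sum_{i\ge1}\Sym(v^{\otimes(\ell-i)}\otimes K_{S,i})$ with symmetric $K_{S,i}\in\mathcal Z_S^{\otimes i}$. Terms with different $i$ are orthogonal, also across different sets $S$. It follows that the $\bT_{S,0}$ have a common norm $\nu\ge c\|v\|^\ell$ and pairwise inner products at most $(t/k)\nu^2$. The term $\theta v^{\otimes\ell}$ has norm $o(\nu)$. Thus tensors with different $S$ have norms $(1+o(1))\nu$ and are at distance at least $(\sqrt2-o(1))\nu$.
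\end{proof}

\subsection{Correlation Estimates}
The variable $s$ has mean one and standard deviation at most $Cd^{-\beta}$. This is where the assumption on $\Lambda$ is essential. Call $s$ \emph{good} if $|s-1|\le u^2$; this fails with probability $d^{-\omega(1)}$. Let $\chi_s(\omega)=\E[e^{\mathrm i\omega Q(z_1/s)}\mid s]$.

\begin{lemma}\label{lem:corr}
For large $d$, every good $s$ and all $S\ne S'$ in $\mathcal S$,
\begin{gather}
\int_{|\omega|\ge n^{-1/3}}(1+\omega^2)\,|\chi_s(\omega)|^n\,d\omega\le Ce^{-cn^{1/3}},\label{eq:high}\\
\int_\R\bigl|\Cov(e^{\mathrm i\omega g_S},e^{\mathrm i\omega g_{S'}}\mid s)\bigr|\,d\omega\le Cu^{2m+2}.\label{eq:cov}
\end{gather}
\end{lemma}
\begin{proof}
Everything below is conditional on $s$. Choose a direction in $\R^{k_0}$ on which the top-degree part of $Q$ is nonzero. On every line in this direction, $Q$ is a polynomial with the same degree and leading coefficient. By van der Corput's lemma~\cite[Chapter~VIII, Proposition~2]{Ste93}, for $|\omega|\ge1$ the integral of $e^{\mathrm i\omega Q}$ over any segment of such a line has modulus at most $C|\omega|^{-1/\ell}$. The density of $z_1/s$ is unimodal on each line and is at most $Ce^{-c\|z\|}$. Integrating over its level sets, and then over the lines, gives $|\chi_s(\omega)|\le C|\omega|^{-1/\ell}$.

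Every characteristic function satisfies $1-|\chi(2\omega)|^2\le4(1-|\chi(\omega)|^2)$. Doubling $\omega$ until $|\chi_s|\le1/2$, we obtain $|\chi_s(\omega)|\le1-c\min\{\omega^2,1\}$. To get~\eqref{eq:high}, use the decay bound for $4\ell$ of the $n$ factors and this last bound for the rest.

Let $I=S\cap S'$. Given $x_I$, the variables $g_S$ and $g_{S'}$ are independent. So the covariance in~\eqref{eq:cov} equals that of the two conditional expectations given $x_I$. By Cauchy--Schwarz, it suffices to bound the integral over $\omega$ of the variance of
\[
\psi_\omega(x_I):=\E[e^{\mathrm i\omega g_S}\mid x_I]=\prod_{a\le n}\E[e^{\mathrm i\omega Q(z_a/s)}\mid x_I].
\]
At most $t$ blocks meet $I$, and each other block contributes $\chi_s(\omega)$. Hence $|\psi_\omega|^2\le|\chi_s(\omega)|^n$, and \eqref{eq:high} covers the range $|\omega|\ge n^{-1/3}$.

Now let $|\omega|<n^{-1/3}$. Suppose $|x_i-\mu|\le t$ for all $i\in I$, which fails with probability $d^{-\omega(1)}$. Given $x_I$, the coordinates of $z_a/s$ are independent. The cumulants $\varkappa_i$ of each coordinate satisfy
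\[
|\varkappa_1|\le Ct^2/\sqrt k,\qquad|\varkappa_2-1|\le C(u^2+t/k),\qquad|\varkappa_i|\le C_ik^{1-i/2}\le C_ik^{-i/6}\quad(i\ge3).
\]
Since $u\ge d^{-1/16}$, the $i$-th cumulant differs from that of a standard Gaussian by at most $C_iu^i$.

For a polynomial $f$ and a random vector $V$ with cumulant generating series $K_V$, we have $\E f(V)=(e^{K_V(\partial)}f)(0)$. Therefore $\E f(V)=\E[(e^{(K_V-K_Z)(\partial)}f)(Z)]$ for a standard Gaussian $Z$. For $V=z_a/s$, the coefficient of $\partial^\alpha$ in this operator is $O(u^{|\alpha|})$. By Proposition~\ref{prop:flat} and integration by parts, $\E\,\partial^\alpha(Q^j)(Z)=0$ for $1\le|\alpha|\le m$ and $j\le J$. Hence
\[
\bigl|\E[Q(z_a/s)^j\mid x_I]-\E Q(Z)^j\bigr|\le Cu^{m+1}\qquad(1\le j\le J).
\]
The conditional moment of order $J+1$ of $|Q(z_a/s)|$ is also bounded. Taylor's theorem now gives
\[
\bigl|\E[e^{\mathrm i\omega Q(z_a/s)}\mid x_I]-\E e^{\mathrm i\omega Q(Z)}\bigr|\le C|\omega|\,(u^{m+1}+n^{-J/3})\le C|\omega|\,u^{m+1}.
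\]
We apply this to the at most $t$ blocks that meet $I$. As $t|\omega|\le1$, the variable $\psi_\omega(x_I)$ is within $Cu^{m+1}$ of a number that does not depend on $x_I$. Its variance is therefore at most $Cu^{2m+2}$.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:SQ}}
\begin{proof}
We adapt the pairwise correlation method~\cite{FGR17} to exact labels. Fix a query $\phi$ and put
\[
\widetilde\phi(x,y)=\phi(x,s^\ell y)\,\ind\{s\text{ is good},\ |y|\le n^2\},\qquad a_S(\theta)=\E\,\widetilde\phi(\bX,\theta+g_S(\bX)).
\]
For good $s$, every fixed moment of $g_S/n$ is bounded. So the exact answer to $\phi$ is $a_S(\theta)+o(\tau)$, uniformly in $\phi$, $S$ and $\theta$.

The law of $g_S$ given $s$ does not depend on $S$. Let $g'$ be drawn from this law, independently of $\bX$ given $s$, and put $a(\theta)=\E\,\widetilde\phi(\bX,\theta+g')$. The conditional characteristic function of $g'$ is $\chi_s^n$. By Plancherel's theorem and~\eqref{eq:high}, for good $s$ a shift by $\theta$ changes its density by at most $C\theta$ in $L^2(\R)$. Hence $|a(\theta)-a(0)|\le Cn\theta_0=o(\tau)$.

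It follows that $a(0)$ is a valid answer at tolerance $\tau$ unless $|a_S(\theta)-a(\theta)|>\tau/2$. Let $v_S(\theta)$ be the sign of $a_S(\theta)-a(\theta)$ for those $\theta\in[0,\theta_0]$ where this happens, and zero otherwise. Put $W=\sum_S\int|v_S|$ and
\[
V_S(\bX,y)=v_S(y-g_S(\bX))-\E[v_S(y-g_S)\mid s].
\]
By Cauchy--Schwarz,
\begin{align*}
\frac\tau2W\le\sum_S\int v_S\,(a_S-a)\,d\theta&=\E\int\widetilde\phi\sum_SV_S\,dy\\
&\le\sqrt{2n^2}\,\Bigl(\E\,\ind\{s\text{ is good}\}\int\Bigl(\sum_SV_S\Bigr)^2dy\Bigr)^{1/2}.
\end{align*}
Expand the square. The diagonal term for $S$ is at most $\int v_S^2=\int|v_S|$. The Fourier transform of $V_S$ in $y$ is $\widehat v_S(\omega)\,(e^{\mathrm i\omega g_S}-\E[e^{\mathrm i\omega g_S}\mid s])$, and $|\widehat v_S|\le\int|v_S|$. By Plancherel's theorem and~\eqref{eq:cov}, the term for $S\ne S'$ is at most $Cu^{2m+2}\int|v_S|\int|v_{S'}|$. Therefore
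\[
\tau^2W^2/4\le2n^2\bigl(W+Cu^{2m+2}W^2\bigr).
\]
Since $n^2\le1/u$, we have $n^2u^{2m+2}=o(\tau^2)$, and so $W\le Cn^2/\tau^2$. Over the random pair $(S,\theta)$, the answer $a(0)$ is thus invalid with probability at most $W/(|\mathcal S|\theta_0)\le e^{-t/2}$.

The oracle returns $a(0)$ when this is valid, and the exact answer otherwise. Fix the coins of an algorithm making at most $e^{t/4}$ queries, and consider the run in which every query receives its value $a(0)$. The queries and the output of this run do not depend on $(S,\theta)$. By a union bound, it coincides with the actual run except with probability $e^{-t/4}$. By Lemma~\ref{lem:sep}, its output is successful with probability at most $1/|\mathcal S|$. Since $t/4\ge d^{\gamma/7}$ for large $d$, the theorem follows.
\end{proof}

\end{document}
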